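# Deterministic versus Randomized Linear Hyper-Gradient Protocols over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-Gradient Push (HGP), due to Terashita and Hara, spends $S$ averaging rounds on each of $M$ solver steps. We ask how far the product $MS$ can be reduced by linear protocols with exact derivatives and exact arithmetic. There are $n$ clients, the condition number is $\kappa\ge2$, the accuracy $\varepsilon$ is sufficiently small, and every client can reach every other within any $D$ consecutive rounds.

First, we consider deterministic protocols with data-independent coefficients and a constant number of vectors per message, a class that contains HGP. If the dimension is large and $D\ge C\log(\kappa\log n)$, every such protocol needs
$$\Omega\Big(D\sqrt\kappa\,\log\frac1\varepsilon\cdot\frac{\log n}{\log(\kappa\log n)}\Big)$$
rounds. This is tight up to the factor $\log(\kappa\log n)$.

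Second, we show that sampling clients removes the dependence on $n$. Clients that have indices and know the problem parameters attain root-mean-square accuracy $\varepsilon$ in $O(D\sqrt\kappa\log(1/\varepsilon))$ rounds. Each message holds one vector and a header whose length does not depend on the dimension. In high dimension, this is optimal among all linear protocols.

## 1 Introduction

### 1.1 Background

In decentralized federated learning (FL), computing a hyper-gradient amounts to solving a linear system whose matrix is the average of the clients' Hessians. Terashita and Hara [1] showed that this is possible with vector-sized messages even when links are one-way and change in every round. Their algorithm, HGP, takes $M$ steps of a Neumann series and runs $S$ rounds of Push-Sum inside each step. On the evidence of their experiments, they suggest that the cost $O(MS)$ might be reduced to $O(M)$ in bilevel optimization. We study the worst-case version of this question for the estimation problem.

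**Number of solver steps.** HGP uses $M=O(\kappa\log(1/\varepsilon))$. Momentum reduces this to $O(\sqrt\kappa\log(1/\varepsilon))$, and classical chain constructions show that this order is necessary [9, 10, 11].

**Rounds per step.** The guarantee in [1] uses $S=O(\log(n\kappa/(\delta\varepsilon))/\log(1/\tau))$, where $\delta$ and $\tau$ are the mixing constants of Push-Sum. Their worst-case estimates are exponential in $n$ [2]. Chain constructions only force $D$ rounds per step, the time that information needs to cross the network. They cannot force more, because they ignore message size, and with unlimited messages flooding completes a step in $D$ rounds.

**Table 1:** Rounds for hyper-gradient estimation, with $R_0=D\sqrt\kappa\log(1/\varepsilon)$. "Oblivious" means that coefficients do not depend on the data. Lower bounds assume high dimension and small $\varepsilon$. The bound marked † also assumes $D\ge C\log(\kappa\log n)$. Our upper bounds use client indices and $O(n^2D)$-bit headers.

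| | Type of linear protocol | Vectors per message | Rounds |
|---|---|---|---|
| HGP [1] | Deterministic, oblivious | 1 | $O(S\kappa\log(1/\varepsilon))$ |
| Chain argument [10, 11] | Any | Any | $\Omega(R_0)$ |
| **Theorem 1** | Deterministic, oblivious | $O(1)$ | $\Omega(R_0\log n/\log(\kappa\log n))$ † |
| Theorem 2(c) | Deterministic, oblivious | 1 | $O(R_0\log n)$ |
| **Theorem 2(a)** | Randomized, oblivious | 1 | $O(R_0)$ |

### 1.2 Our Contributions

Under the conditions of Table 1, we obtain two results.

- **A lower bound for the class containing HGP.** Deterministic oblivious protocols pay a factor $\log n/\log(\kappa\log n)$ beyond the crossing time, and this factor multiplies the whole solver cost. The bound holds even if all clients know every past and present graph. Warm starts, gradient tracking, momentum and linear network coding therefore cannot avoid it within this class.
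- **An optimal randomized protocol.** Client sampling attains $O(R_0)$ rounds, the cost of an accelerated solver using a server with latency $D$.

For fixed $\kappa$, deterministic and randomized oblivious protocols are thus separated by a factor $\Omega(\log n/\log\log n)$.

**Notation.** Norms are Euclidean or spectral, and $\|y\|_A^2=y^\top Ay$. The all-ones vector is $\mathbf 1$, and $\operatorname{avg}$ is a uniform average. Logarithms are natural. Throughout, $n\ge4$ and $\kappa\ge2$.

## 2 Preliminaries

This section specifies the networks, the estimation problem and the protocols.

### 2.1 Time-Varying Directed Networks

In round $s\ge1$, messages travel along a directed graph $\mathcal G(s)$ on $\{1,\dots,n\}$ that contains all self-loops.

**Assumption 1.** For all $s\ge0$ and all clients $i,j$, there is a sequence $i=i_0,\dots,i_D=j$ such that $(i_{t-1},i_t)$ is an edge of $\mathcal G(s+t)$ for every $t$.

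The $B$-strong connectivity assumed in [1] implies Assumption 1 with $D=nB$. Conversely, Assumption 1 implies it with $B=D$.

### 2.2 Hyper-Gradient of Decentralized FL

Client $i$ has an expected inner cost $g_i(x,\lambda_i)$ and an outer cost $f_i(x,\lambda_i)$, where $x\in\mathbb R^{d_x}$ and $\lambda_i\in\mathbb R^{d_\lambda}$. At the minimizer of $\sum_i g_i$, put
$$H_i=\partial_x^2g_i,\qquad J_i=\partial^2_{x\lambda_i}g_i,\qquad b_i=\partial_xf_i.$$
Let $H=\operatorname{avg}H_i$ and $b=\operatorname{avg}b_i$. By implicit differentiation, the hyper-gradient of $f=\sum_i f_i$ has blocks
$$\mathrm d_{\lambda_i}f=\partial_{\lambda_i}f_i-J_iq^*,\qquad q^*=H^{-1}b.$$

**Assumption 2.** For every $i$, $\alpha I\preceq H_i\preceq\kappa\alpha I$ and $\|J_i\|\le\beta$. Client $i$ knows its gradients exactly and can multiply exactly by $H_i$ and $J_i$.

This is the exact-derivative setting of [1, Corollary 1].

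### 2.3 Linear Protocols

In a *linear protocol of width $k$*, client $i$ keeps a store of vectors that initially contains $b_i$. At no cost, it may store linear combinations of its vectors and their products with $H_i$. In each round, it sends at most $k$ stored vectors along each outgoing edge. After $R$ rounds, it selects a stored vector $q_i$ and returns $v_i=\partial_{\lambda_i}f_i-J_iq_i$.

The protocol is *oblivious* if its choices through round $s$ depend only on $(n,D,\alpha,\kappa,\varepsilon)$, the graphs $\mathcal G(1),\dots,\mathcal G(s)$, and random bits. It is *deterministic* if it uses no random bits. It is *$\varepsilon$-accurate* if, whenever Assumptions 1 and 2 hold,
$$\mathbb E\sum_i\|v_i-\mathrm d_{\lambda_i}f\|^2\le\varepsilon^2\frac{\beta^2}{\alpha^2}\sum_i\|b_i\|^2.\tag{1}$$

**Remark 1.** With exact derivatives, HGP is deterministic and oblivious, of width one. Fixed-step gradient tracking and push-pull methods [3, 4] applied to $Hq=b$ are deterministic and oblivious, of width two. Conjugate gradient is linear but not oblivious.

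## 3 Round Complexity of Hyper-Gradient Estimation

We first recall the classical lower bound and explain why it is hard to strengthen. We then give the deterministic lower bound and the randomized protocol. All proofs are in the appendices.

### 3.1 Main Challenge

The chain argument of [9, 10, 11] takes the following form here.

**Proposition 1.** There are absolute constants $c,C,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $d_x=d_\lambda\ge C\sqrt\kappa\log(1/\varepsilon)$, every $\varepsilon$-accurate linear protocol has $R\ge cD\sqrt\kappa\log(1/\varepsilon)$.

One would like to multiply the number of solver steps by a lower bound for averaging. This reasoning fails, because a solver need not compute any intermediate average accurately. A stronger bound must keep the next direction of the chain *entirely* hidden from the clients that need it. Yet retaining the factor $\sqrt\kappa$ requires the clients that generate this direction to hold nearly parallel vectors, and each of them has a path to everyone within $D$ rounds.

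### 3.2 Hiding a Nearly Common Direction

Suppose that source $u$ holds a vector whose component in the hidden direction is $\sigma_u$. We build a network whose output has no such component, although almost all $\sigma_u$ are close to $1$.

To state this, attach to each vector a *tag*, which lists its coefficients on the sources. Source $u$ can produce only tags supported on coordinate $u$. A *helper* starts with zero tags and can only take linear combinations of what it receives.

**Lemma 1.** Let $m=2k(4k+1)$ and $h\ge0$. For $m^h$ sources, an adversary can choose $3h$ rounds of graphs, using at most $2m^h$ helpers and an output node $o$, so that the following hold against any messages of width $k$.

1. The sources receive nothing from other nodes, and each has a time-respecting path to $o$.
2. Some $\sigma\in[-1,1]^{m^h}$ with $\operatorname{avg}\sigma\ge1-2e^{-h/(32m)}$ is orthogonal to every tag that $o$ can produce.

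Each graph is chosen using only the tags sent in earlier rounds.

We apply Lemma 1 repeatedly to larger and larger groups of clients. The angles between the private directions of different groups are fixed only when those groups meet. This keeps each application linear in $\sigma$, however often the clients multiply by their Hessians.

**Theorem 1.** For every $k\ge1$ there are $c_k,C_k>0$ with the following property. Suppose that
$$\varepsilon\le\varepsilon_0,\qquad D\ge C_k\log(\kappa\log n),\qquad d_x=d_\lambda\ge C_kn\sqrt\kappa\log(1/\varepsilon).$$
Then every $\varepsilon$-accurate deterministic oblivious linear protocol of width $k$ has
$$R\ge c_k\,D\sqrt\kappa\,\log\frac1\varepsilon\,\Big(1+\frac{\log n}{\log(\kappa\log n)}\Big).$$

### 3.3 Sampled and Pipelined Estimation

Put $A_i=H_i/(\kappa\alpha)$, $A=\operatorname{avg}A_i$, $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\rho=e^{-1/\sqrt\kappa}$. We solve a system $Aq=c$ by Nesterov's recursion with inexact residuals:
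$$q_{t+1}=(1+\gamma)(q_t-r_t)-\gamma(q_{t-1}-r_{t-1}),\qquad r_t=Aq_t-c+\xi_t.\tag{2}$$
Here $q_{-1}=q_0=0$ and $\xi_{-1}=\xi_0=0$. Write $\Delta_t=q_t-q_{t-1}$.

A *sample of size $N$* consists of $N$ independent uniform clients if $N<n$, and of all clients otherwise. Its average of the $A_i$ is denoted by $\hat A$.

The residual is built from the products $A\Delta_u$. We use a crude estimate of each product immediately and replace it with better estimates in later iterations. Pending corrections travel in *channels*. A channel is a sum of vectors held by a commonly known set of clients, and channel $\ell$ is due in $\ell$ iterations. A *merge*, described in Appendix D, shrinks all these sets simultaneously in $2D$ rounds.

**Algorithm 1.** Let $N_\ell=4000\cdot8^\ell$ and $T=\lceil\sqrt\kappa\log(99/\varepsilon^2)\rceil$.

1. Average the $b_i$ over a sample of size $\lceil9/\varepsilon^2\rceil$, obtaining $\hat b$. Set $c=\hat b/(\kappa\alpha)$ and $r_{-1}=r_0=-c$. Start with empty channels.
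2. For $t=1,\dots,T$:
   - Compute $q_t$ and $\Delta_t$ from (2).
   - For each $\ell\ge0$, draw an independent sample of size $N_\ell$, with average $\hat A_{t,\ell}$. Add $(\hat A_{t,\ell}-\hat A_{t,\ell-1})\Delta_t$ to channel $\ell$, where $\hat A_{t,-1}=0$. Each sampled client holds its own term.
   - Perform 25 merges.
   - Flood the sum in channel $0$, and add it to $r_{t-1}$ to obtain $r_t$. Renumber channel $\ell+1$ as channel $\ell$.
3. Client $i$ returns $\partial_{\lambda_i}f_i-J_iq_T$.

The first sample size $N_0$ depends on neither $n$ nor $\kappa$. The next lemma shows that acceleration survives.

**Lemma 2.** Consider finitely many *jobs* $a$. Each has fixed nonempty finite sets of times $U_a\subseteq\{1,\dots,T\}$ and $I_a$ with $\max U_a\le\min I_a$, and an independent sample of size $N_a$. Suppose that
$$\xi_t=\sum_{a:\,t\in I_a}w_a,\qquad w_a=(\hat A_a-A)\sum_{u\in U_a}\Delta_u,$$
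and that, for every $u$,
$$\sum_{a:\,u\in U_a}\frac{|U_a|\,|I_a|^2\,\rho^{\,u-\max I_a}}{N_a}\le\frac1{2400}.\tag{3}$$
Then $\mathbb E\|q_T-A^{-1}c\|^2\le11\rho^T\kappa^2\|c\|^2$.

**Theorem 2.** For every $\varepsilon\le1/2$ and in every dimension, there are $\varepsilon$-accurate oblivious linear protocols of width one with the following costs.

- **(a)** Algorithm 1, which is randomized, uses $O(D\sqrt\kappa\log(1/\varepsilon))$ rounds.
- **(b)** A randomized variant that computes only one exact sample average at a time uses $O(D(\sqrt\kappa+\log\log n)\log(1/\varepsilon))$ rounds.
- **(c)** A deterministic variant uses $O(D\sqrt\kappa\log(1/\varepsilon)\log n)$ rounds.

Each client needs to know only its index and $(n,D,\alpha,\kappa,\varepsilon)$. In each round, it broadcasts at most one vector and a header of $O(n^2D)$ bits.

**Remark 2.** Algorithm 1 superposes its channels at widely separated numerical scales. Variant (b) avoids this and is still optimal when $\kappa\ge(\log\log n)^2$.

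## 4 Related Work

We compare with earlier work in terms of network guarantees, lower bounds and algorithmic tools.

**Guarantees over changing networks.** Methods for time-varying directed graphs include subgradient-push [2], gradient tracking [3], push-pull [4], row-stochastic mixing [5] and first-order bilevel optimization [6]. They rely on repeated mixing. For undirected graphs with gossip condition number $\chi$, Kovalev et al. [7] establish the complexity $\Theta(\chi\sqrt\kappa\log(1/\varepsilon))$. Dvinskikh et al. [8] accelerate consensus when the graph varies slowly. Theorem 2 needs no mixing or stability assumption beyond $D$, but it uses indices and headers.

**Lower bounds.** Our chain follows Nesterov [9], and its division between two sides follows Arjevani and Shamir [10] and Scaman et al. [11]. The bounds in [7, 10, 11, 12] rest on propagation time, whereas Theorem 1 exceeds it by using message width. Woodworth and Srebro [13] separate deterministic from randomized finite-sum optimization by postponing the choice of hidden directions. Their oracle reveals one component per query, while here a message can combine all clients. The relay pattern in Lemma 1 was suggested by Csirmaz's secret-sharing bound [14]. Recovering a sum from an unknown subset of relays is also the subject of gradient coding [15].

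**Coding and sampling.** Haeupler and Karger [16] use linear combinations with headers for dissemination in dynamic networks. Our auxiliary Lemma 4 is an elementary argument in that spirit, and we do not count it, or its consequence Theorem 2(c), as a contribution. Kuhn and Oshman [17] show that directed aggregation can be slow when the whole message is short. Algorithm 1 draws on multilevel Monte Carlo [18], recursive gradient estimation [19], accelerated variance reduction [20] and superposition coding [21]. The dyadic schedule in variant (b) follows nested and tree-based variance reduction [22, 23]. Those methods economize on the number of samples. Our schedules exploit a round cost that is only logarithmic in the sample size.

## 5 Conclusion

For linear protocols in high dimension and at small $\varepsilon$, the cost $MS$ of HGP can be reduced to $\Theta(D\sqrt\kappa\log(1/\varepsilon))$ and no further. When $D\ge C\log(\kappa\log n)$, deterministic oblivious protocols of constant width must pay an additional factor $\Omega(\log n/\log(\kappa\log n))$. Client sampling removes that factor.

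## Limitation and Future Work

A factor $\log(\kappa\log n)$ remains between Theorem 1 and Theorem 2(c). Theorem 1 does not cover data-dependent coefficients, nonlinear encodings or very small $D$. The upper bounds count rounds in exact arithmetic, and clients must store the messages received during a merge. We make no claim about numerical stability, bit complexity or stochastic derivatives.

## A Proof of Lemma 1

Let $\psi(y)=y/(2-y)$ on $(0,2)$. We construct the graphs by induction on $h$, maintaining item 1 and the following property. For every $\theta\in(0,2)$ there is $y(\theta)\in(0,2)^{m^h}$ such that, for every tag $c$ available at $o$,
$$\langle c,y(\theta)\rangle=\theta\langle c,\mathbf 1\rangle,\qquad \operatorname{avg}\psi(y(\theta))\le\Big(1-\frac1{32m}\Big)^h\psi(\theta).\tag{4}$$
Item 2 then follows with $\sigma=\mathbf 1-y(1)$, since $y\le2\psi(y)$ and $\psi(1)=1$. For $h=0$, let $o$ be the source and $y(\theta)=\theta$.

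**Constructing the graphs.** Split the sources into $m$ equal blocks. Run the construction for $h-1$ on all blocks in parallel, obtaining outputs $o_u$ and vectors $y_u(\cdot)$.

Put $p=4k+1$, so that $m=\binom p2=2pk$. Give each block $u$ a distinct two-element set $S_u\subset\{1,\dots,p\}$. Take new helpers $a_1,\dots,a_p,a_1',\dots,a_p',o$, and use three more rounds:

1. $o_u\to a_l$ whenever $l\notin S_u$;
2. $a_l\to a'_l$ for all $l$;
3. $o_t\to o$, and $a'_l\to o$ for $l\in S_t$.

The index $t$ is chosen after the second round. For $u\ne t$, the set $S_t\setminus S_u$ is nonempty, so $o_u$ reaches $o$. The total number of helpers is $(2p+1)(m^h-1)/(m-1)\le2m^h$.

**Choosing $t$.** Every tag in these rounds has the form $c=(c_1,\dots,c_m)$, where $c_u$ is available at $o_u$. Define its block sums by $\bar c_u=\langle c_u,\mathbf 1\rangle$.

Let $W\subseteq\mathbb R^m$ be spanned by $\mathbf 1$ and the vectors $\bar c$ of the tags sent over the edges $a_l\to a_l'$. Then $\dim W\le pk+1\le3m/4$. The orthogonal projector $\Pi$ onto $W^\perp$ has trace at least $m/4$, so we can choose $t$ with $\Pi_{tt}\ge1/4$.

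The normalized $t$-th column of $\Pi$ is a unit vector in $W^\perp$ whose $t$-th entry is at least $1/2$. Replace that entry by zero and call the result $z$. Then
$$\|z\|\le1,\qquad \sum_u z_u\le-\tfrac12.$$
Moreover, $\langle\bar c,z\rangle=0$ for every tag at $o$. Indeed, the block sums from $o_t$ are supported on coordinate $t$. Those from $a'_l$ with $l\in S_t$ lie in $W$ and vanish on coordinate $t$, because $a_l$ did not hear $o_t$.

**Verifying (4).** Set $s=1/16$ and $\theta_u=\theta+s\theta(2-\theta)z_u$, which lies in $(0,2)$. Let $y(\theta)=(y_u(\theta_u))_{u}$. For every tag at $o$,
$$\langle c,y(\theta)\rangle=\sum_u\theta_u\bar c_u=\theta\langle c,\mathbf 1\rangle.$$
Also,
$$\frac{\psi(\theta_u)}{\psi(\theta)}=1+\frac{2sz_u}{1-s\theta z_u}\le1+2sz_u+8s^2z_u^2.$$
The sum over $u$ is at most $m-\frac1{16}+\frac1{32}=m-\frac1{32}$. This proves (4). ∎

## B Proofs of Proposition 1 and Theorem 1

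### B.1 Preliminary

By scaling, take $\alpha=\beta=1$. Fix an integer $K\ge1$ and put $Q=K+\lceil\sqrt\kappa\rceil$.

Take a complete regular rooted tree of height $\Lambda\ge0$ with $N\le n/4$ leaves, where leaves have height zero. Choose disjoint sets of clients, the *odd side* and the *even side*, each of size
$$n_0=N\lfloor n/(4N)\rfloor\in[n/8,n/4].$$
Distribute each side evenly over the leaves.

The parameter space is an orthogonal sum of *levels* $0,\dots,Q$. Level $0$ is spanned by a unit vector $e_0$. Level $j\ge1$ has an orthonormal basis $e_{j,G}$ indexed by the tree nodes $G$, and $e_j$ denotes the basis vector of the root. Given parameters $\sigma_{j,G}\in[-1,1]$, define unit vectors by
$$x_{j,\mathrm{root}}=e_j,\qquad x_{j,G}=\sigma_{j,G}\,x_{j,\mathrm{parent}(G)}+\sqrt{1-\sigma_{j,G}^2}\;e_{j,G}.\tag{5}$$

Let $a_1=a=\kappa^{-1/4}$, and let $a_j=1$ for $j>1$. A client $i$ at leaf $G$ has
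$$H_i=I+\frac{\kappa-1}{2}\sum_j w_{j,G}w_{j,G}^\top,\qquad w_{j,G}=a_je_{j-1}-x_{j,G},$$
where $j\in\{1,\dots,Q\}$ runs over the indices with the parity of its side. We call $w_{j,G}$ its $j$-th *link*. All other clients have $H_i=I$.

The links of one client are mutually orthogonal and have squared norm at most $2$. Hence $I\preceq H_i\preceq\kappa I$. On any additional coordinates, let $H_i$ act as the identity.

Finally, take $g_i=\frac12x^\top H_ix+\lambda_i^\top x$ and $f_i=e_0^\top x$, evaluated at $\lambda=0$. Then $J_i=I$ and $b_i=e_0$, and (1) reads $\mathbb E\operatorname{avg}_i\|q_i-q^*\|^2\le\varepsilon^2$.

**Lemma 3.** For a leaf $G$, put $\pi_{j,G}=\langle x_{j,G},e_j\rangle$. Suppose that $\operatorname{avg}_G\pi_{j,G}\ge1-1/(2\kappa^2)$ for every $j$. Then every $q$ in the sum of levels $0,\dots,K$ satisfies
$$\|q-q^*\|\ge\tfrac1{10}\exp\big(-12(K+1)/\sqrt\kappa\big).$$

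*Proof.* Let $\Gamma=(\kappa-1)n_0/(2n)$, which lies in $[\kappa/32,\kappa/8]$. Write a vector as $\sum_j t_je_j+\sum_{j\ge1}y_j$, with $y_j$ in level $j$ and orthogonal to $e_j$. Equip functions on the leaves with the uniform $L^2$ norm, and define $(Z_jy)(G)=\langle x_{j,G}-\pi_{j,G}e_j,y\rangle$. The quadratic form of $H$ is
$$\sum_j t_j^2+\sum_{j\ge1}\Big(\|y_j\|^2+\Gamma\|a_jt_{j-1}\mathbf 1-t_j\pi_j-Z_jy_j\|^2\Big).$$

Minimizing over the $y_j$ gives the Schur complement $\mathsf S$, with quadratic form
$$\sum_jt_j^2+\Gamma\sum_{j\ge1}\big(\mathsf A_ja_j^2t_{j-1}^2-2\mathsf B_ja_jt_{j-1}t_j+\mathsf C_jt_j^2\big).$$
Here, with $M_j=(I+\Gamma Z_jZ_j^*)^{-1}$,
$$\mathsf A_j=\langle\mathbf 1,M_j\mathbf 1\rangle\le1,\qquad \mathsf B_j=\langle\mathbf 1,M_j\pi_j\rangle,\qquad \mathsf C_j=\langle\pi_j,M_j\pi_j\rangle\le1.$$
We have
$$\|I-M_j\|\le\Gamma\operatorname{tr}(Z_j^*Z_j)=\Gamma\operatorname{avg}_G(1-\pi_{j,G}^2)\le\Gamma/\kappa^2.$$
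Therefore $\mathsf B_j\ge1-(1+2\Gamma)/(2\kappa^2)\ge1-\eta$, where $\eta=1/(2\kappa)$.

Thus $\mathsf S$ is positive definite with nonpositive off-diagonal entries. It is a Stieltjes matrix, so its inverse is entrywise nonnegative. Also, $\langle q^*,e_j\rangle=(\mathsf S^{-1})_{j0}$.

Put $\theta=2/\sqrt\Gamma\in[5/\sqrt\kappa,12/\sqrt\kappa]$. Let $v_0=1/a$, and let $v_j=e^{-\theta j}$ for $j\ge1$. Since
$$(1-\eta)\Gamma\cosh\theta\ge(1-\eta)(\Gamma+2)\ge\Gamma+1,$$
we obtain
$$\begin{aligned}
(\mathsf Sv)_j&\le v_j\big(1+2\Gamma-2(1-\eta)\Gamma\cosh\theta\big)\le0\qquad(1\le j<Q),\\
(\mathsf Sv)_Q&\le v_Q\big(1+\Gamma-(1-\eta)\Gamma e^\theta\big)\le0,\\
(\mathsf Sv)_0&\le1/a+\Gamma a(\eta+\theta)\le2/a.
\end{aligned}$$
Multiplying by $\mathsf S^{-1}$ gives $\langle q^*,e_j\rangle\ge(a/2)e^{-\theta j}$ for $j\ge1$. Consequently,
$$\|q-q^*\|^2\ge\frac{a^2}{4}\sum_{j=K+1}^Qe^{-2\theta j}\ge\frac{a^2(1-e^{-10})}{8\theta}e^{-2\theta(K+1)}\ge\frac{e^{-2\theta(K+1)}}{100}.\qquad∎$$

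In particular, suppose that the hypothesis of Lemma 3 holds and that all outputs of an $\varepsilon$-accurate protocol lie in levels at most $K$. Then
$$K-1\ge\frac{\sqrt\kappa}{12}\log\frac1{10\varepsilon}-2\ge\frac{\sqrt\kappa}{24}\log\frac1\varepsilon,\tag{6}$$
where the last inequality holds for $\varepsilon$ below an absolute constant $\varepsilon_0$.

Both proofs below reduce to (6). It is immediate when $K>\sqrt\kappa\log(1/\varepsilon)$, so we may assume otherwise. The construction then fits in the stated dimensions.

### B.2 Proof of Proposition 1

Take $\Lambda=0$, so that every $\pi_{j,G}$ equals $1$. Use the complete graph when $D$ divides $s$, and only self-loops otherwise.

If all stored vectors lie in levels at most $j$, local operations can reach level $j+1$ but no further, because no client has two consecutive links. After $R$ rounds, all vectors therefore lie in levels at most $K=\lfloor R/D\rfloor+1$. Since $R\ge D(K-1)$, the claim follows from (6). ∎

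### B.3 Proof of Theorem 1

Set
$$h=\lceil32m\log(4\kappa^2\log n)\rceil,\qquad \Lambda=\Big\lfloor\frac{\log(n/10)}{h\log m}\Big\rfloor,\qquad P=\lceil D/2\rceil.$$
For large $C_k$, the assumption on $D$ gives $P\ge3h+3$. Also,
$$\max\{1,\Lambda\}=\Omega_k\big(1+\log n/\log(\kappa\log n)\big).$$
If $\Lambda<1$, Proposition 1 proves the theorem. Assume that $\Lambda\ge1$.

Use the tree of arity $m^h$, so that $N=m^{h\Lambda}\le n/10$. At least $n/2\ge4N+1$ clients have $H_i=I$. Choose one of them as a *hub*. Reserve $2m^h$ others as helpers for each internal tree node, which takes at most $4N$ clients.

Let $K=\lfloor R/(\Lambda P)\rfloor+1$. We construct $K$ *epochs*, each made of $\Lambda$ *phases* of $P$ rounds. Phase $\ell\in\{0,\dots,\Lambda-1\}$ of epoch $j$ fixes $\sigma_{j,G}$ for the nodes $G$ of height $\ell$. In epoch $j$, the side with the parity of $j$ is *active*.

**The invariant.** At the start of phase $\ell$, each node $G$ of height $\ell$ has a *group*. It consists of the active clients and the reserved helpers in its subtree. Let $\mathcal P_{j,\ell}$ be the span of all levels below $j$ and of the vectors $e_{j,G'}$ with $G'$ of height less than $\ell$. We maintain the following statement for $0\le\ell\le\Lambda$.

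> For all values of the parameters not yet fixed, each vector stored in group $G$ equals $p+c\,x_{j,G}$, and each vector stored outside the groups equals $p$. Here $p\in\mathcal P_{j,\ell}$ and $c\in\mathbb R$ do not depend on the unfixed parameters.

It holds initially, since every store contains only $e_0$.

**Local operations preserve the invariant.** Linear combinations preserve it because the protocol is deterministic and oblivious. For products with $H_i$, note that $x_{j,G}$ is a unit vector orthogonal to $\mathcal P_{j,\ell}$, and consider each link.

- Links with index below $j$ are fixed vectors in $\mathcal P_{j,\ell}$.
- By (5), link $j$ of an active client in group $G$ equals $p'+c'x_{j,G}$, with $p'\in\mathcal P_{j,\ell}$ and $c'$ fixed. Its inner product with $p+cx_{j,G}$ is the fixed number $\langle p,p'\rangle+cc'$.
- Link $j+1$ belongs only to the inactive side, which is outside the groups. This link is orthogonal to $\mathcal P_{j,\ell}$.
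- Later links are orthogonal to all levels up to $j$.

**One phase.** Choose a leader in each group, and use the following rounds.

1. Group members send to their leaders. All other clients send to the hub.
2. For each node $G^+$ of height $\ell+1$, run Lemma 1 with its reserved helpers, taking the leaders of its children as sources. These runs proceed in parallel for $3h$ rounds.
3. The output nodes send to the hub.
4. The hub sends to everyone. Any remaining rounds have only self-loops.

In step 2, every vector has the form $p+\sum_Gc_Gx_{j,G}$, where $G$ runs over the children of $G^+$. We take $(c_G)$ as its tag. The helpers start with zero tags and have $H_i=I$, so Lemma 1 applies. The tags, and hence the chosen graphs, do not depend on the unfixed parameters.

Now fix the children's parameters $\sigma_{j,G}$ to be the vector supplied by Lemma 1. By (5),
$$p+\sum_Gc_Gx_{j,G}=\Big(p+\sum_Gc_G\sqrt{1-\sigma_{j,G}^2}\,e_{j,G}\Big)+\Big(\sum_Gc_G\sigma_{j,G}\Big)x_{j,G^+}.$$
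The first term is a fixed vector in $\mathcal P_{j,\ell+1}$, so the group of $G^+$ satisfies the new invariant. At the output node, the second term vanishes. The hub therefore receives and broadcasts only fixed vectors in $\mathcal P_{j,\ell+1}$. This proves the invariant for $\ell+1$.

At $\ell=\Lambda$, all stored vectors are fixed and lie in levels at most $j$. This is the invariant at the start of epoch $j+1$, with all coefficients $c$ equal to zero.

**Connectivity.** In every phase, each client has a time-respecting path through the hub to every other client. Any $D\ge2P-1$ consecutive rounds within the epochs contain a whole phase. After epoch $K$, use complete graphs. Assumption 1 follows.

**Bounding the error.** Set $\sigma_{j,G}=1$ for $j>K$. By Lemma 1 and the choice of $h$, the average of $1-\sigma_{j,G}$ over the children of any node is at most $1/(2\kappa^2\log n)$.

The number $\pi_{j,G}$ is the product of the parameters on the path from leaf $G$ to the root. For numbers in $[-1,1]$, induction gives $1-\prod\sigma\le\sum(1-\sigma)$. Since $\Lambda\le\log n$, we get $\operatorname{avg}_G\pi_{j,G}\ge1-1/(2\kappa^2)$.

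The protocol stops within $K$ epochs, so its outputs lie in levels at most $K$. By (6),
$$R\ge\Lambda P(K-1)\ge\frac{\Lambda D\sqrt\kappa}{48}\log\frac1\varepsilon.\qquad∎$$

## C Proof of Lemma 2

### C.1 Preliminary

Let $\mu=1/\kappa$, and note that $\rho^{-1}\le3$. For $h\in[\mu,1]$, define $\phi_t(h)$ by $\phi_t=0$ for $t<0$, $\phi_0=1$, and
$$\phi_{t+1}=(1-h)\big((1+\gamma)\phi_t-\gamma\phi_{t-1}\big)\qquad(t\ge0).$$
Since $4\gamma/(1+\gamma)^2=1-\mu$, the characteristic roots are a conjugate pair $\zeta,\bar\zeta$, possibly equal. They satisfy
$$|\zeta|^2=(1-h)\gamma\le(1-h)\rho^2,\qquad |1-\zeta|^2=h.$$
For $h<1$, we also have $\sin^2(\arg\zeta)=(h-\mu)/(1-\mu)\ge h-\mu$.

The formula $\phi_t=\sum_{i=0}^t\zeta^i\bar\zeta^{\,t-i}$ gives $|\phi_t|\le|\zeta|^t\min\{t+1,1/|\sin\arg\zeta|\}$. Splitting $h=(h-\mu)+\mu$, we obtain for $t\ge0$
$$h\phi_t^2\le|\zeta|^{2t}\big(1+\mu(t+1)^2\big)\le4(1-h)^t\rho^t.\tag{7}$$
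The last step uses $1+\mu(t+1)^2\le(2+\sqrt\mu\,t)^2\le4\rho^{-t}$. For $h=1$, (7) is immediate with $0^0=1$.

The identity $\phi_t=\zeta^t+\bar\zeta\phi_{t-1}$ and (7) give $|\phi_t-\phi_{t-1}|\le3((1-h)\rho)^{(t-1)/2}$ for $t\ge1$. Summing the squares gives the first bound below, and the same identity gives the second:
$$\sum_{t\ge0}\rho^{-t}h(\phi_t-\phi_{t-1})^2\le28,\qquad \big|\phi_t-|\zeta|^2\phi_{t-1}\big|\le3\rho^{t/2}.\tag{8}$$

Put $F_t=(1+\gamma)\phi_{t-1}-\gamma\phi_{t-2}$. From (7), (8) and the triangle inequality,
$$hF_t^2\le169\rho^t,\qquad \sum_t\rho^{-t}h(F_t-F_{t-1})^2\le28(2\sqrt3+3)^2\le1200.\tag{9}$$

### C.2 Proof of the Error Bound

Let $\epsilon_t=q_t-A^{-1}c$. Solving (2) gives
$$\epsilon_t=\big(\phi_t(A)-\gamma(I-A)\phi_{t-1}(A)\big)\epsilon_0-\sum_a\sum_{s\in I_a}F_{t-s}(A)\,w_a.\tag{10}$$
The increment of the first term from time $t-1$ to time $t\ge1$ is $-\phi_{t-1}(A)A\epsilon_0$.

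Order the jobs by $\min I_a$. For $u\in U_a$, the vector $\Delta_u$ depends only on the $\xi_s$ with $s<\min I_a$, and hence only on earlier jobs. The $w_a$ are therefore martingale differences. Their coefficients in (10) are deterministic, so cross terms vanish in expected squared norms.

Define the finite quantities
$$Z=\sum_{t=1}^T\rho^{-t}\,\mathbb E\|\Delta_t\|_A^2,\qquad W=\sum_a|I_a|^2\rho^{-\max I_a}\,\mathbb E\|w_a\|^2.$$

**Bounding $W$.** Since $A_i^2\preceq A_i$, a sample of size $N$ satisfies $\mathbb E\|(\hat A-A)y\|^2\le\|y\|_A^2/N$ for fixed $y$. Thus
$$\mathbb E\|w_a\|^2\le\frac{|U_a|}{N_a}\sum_{u\in U_a}\mathbb E\|\Delta_u\|_A^2.$$
Condition (3) gives $W\le Z/2400$.

**Bounding $Z$.** Work in an eigenbasis of $A$. By (7),
$$\sum_{t\ge1}\rho^{-t}h^3\phi_{t-1}^2\le12h,$$
so the first term of (10) contributes at most $12\|\epsilon_0\|_A^2$. By (9) and Cauchy–Schwarz over $s\in I_a$, job $a$ contributes at most $1200|I_a|^2\rho^{-\max I_a}\mathbb E\|w_a\|^2$. Hence
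$$Z\le12\|\epsilon_0\|_A^2+1200W.$$
It follows that $Z\le24\|\epsilon_0\|_A^2$ and $W\le\|\epsilon_0\|_A^2/100$.

**Bounding the final error.** Equations (8)–(10) now give
$$\mathbb E\|\epsilon_T\|_A^2\le\rho^T\big(9\|\epsilon_0\|_A^2+169W\big)\le11\rho^T\|\epsilon_0\|_A^2.$$
The lemma follows from $\|\epsilon_T\|^2\le\kappa\|\epsilon_T\|_A^2$ and $\|\epsilon_0\|_A^2\le\kappa\|c\|^2$. ∎

## D Proof of Theorem 2

### D.1 Preliminary

Consider $D$ rounds in which each client broadcasts its current vector and updates it by
$$z_j^{(s)}=\sum_{i\to j}z_i^{(s-1)}.\tag{11}$$
The sum includes the self-loop. Clients store the messages that they receive.

**Lemma 4.** Suppose that $z_i^{(0)}=0$ outside a set $X$. Then at most $\lceil|X|/2\rceil$ clients can form linear combinations of their stored messages that add up to $\sum_{i\in X}z_i^{(0)}$. These clients and their coefficients depend only on $X$ and the graphs.

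*Proof.* The coefficient of $z_i^{(0)}$ in $z_j^{(s)}$ counts time-respecting paths. It is positive exactly when $j$ has heard from $i$, directly or indirectly.

Initially, call every source in $X$ *live*. After each round, examine the clients in order. A client that has heard from at least two live sources *claims* all of them, and they cease to be live. After every round, each client has therefore heard from at most one live source.

Suppose that $j$ claims $i$ in round $s$. One of its incoming messages contains $z_i^{(0)}$ with a positive coefficient. All other sources in that message were claimed before round $s$. By induction on $s$, every claimed input is a linear combination of messages stored by claiming clients.

After $D$ rounds, everyone has heard from all sources, so at most one remains live. Its owner supplies that input. Every claim removes at least two sources, which gives the count. ∎

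To implement Lemma 4, clients spend $D$ further rounds flooding the $D$ adjacency matrices in $O(n^2D)$-bit headers. Everyone can then compute the same coefficients.

Repeating Lemma 4 until one holder remains, and then flooding its vector, computes an exact average over a sample of size $N$ in
$$O\big(D(1+\log\min\{n,N\})\big)\tag{12}$$
rounds. Client 1 draws all samples. Those of one iteration take $O(n\log n)$ bits to describe and are flooded in $D$ rounds.

### D.2 Proof of (a)

**Merging channels.** Only the channels up to the first $\ell$ with $N_\ell\ge n$ are needed. Let channel $\ell$ consist of vectors $y_{i,\ell}$ held by the clients $i\in X_\ell$, and put $y_{i,\ell}=0$ for other $i$. For a small $\omega>0$, run (11) from
$$z_i^{(0)}=\sum_\ell\omega^\ell y_{i,\ell}.$$

For each $\ell$, apply to these messages the combinations that Lemma 4 prescribes for $X_\ell$. Their sum is $\sum_i s_{i,\ell}z_i^{(0)}$, where the $s_{i,\ell}$ are commonly known and equal $1$ for $i\in X_\ell$. After division by $\omega^\ell$, this sum is
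$$\sum_iy_{i,\ell}+\sum_{\ell'<\ell}\omega^{\ell'-\ell}\sum_is_{i,\ell}\,y_{i,\ell'}+\sum_{\ell'>\ell}\omega^{\ell'-\ell}\sum_is_{i,\ell}\,y_{i,\ell'}.\tag{13}$$

The new channel $\ell$ consists of these rescaled combinations together with the negatives of the terms in the middle sum. Clients in $\bigcup_{\ell'<\ell}X_{\ell'}$ can form the latter locally. The new number of holders is at most
$$\lceil|X_\ell|/2\rceil+\sum_{\ell'<\ell}|X_{\ell'}|.\tag{14}$$
The sum in the channel changes only by the last term of (13), which we call the *leakage*.

**Counting rounds.** If $|X_\ell|\le x8^\ell$ for all $\ell$, then (14) gives the same bound with $x$ replaced by $9x/14+1/2$.

Suppose that $x\le16$ at the start of an iteration. The new terms add at most $4500\cdot8^\ell$ holders to channel $\ell$, so $x\le4516$. After 25 merges, $x\le2$. Channel $0$ has at most one holder, because the second term of (14) is absent there. Renumbering restores $x\le16$.

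Each iteration therefore takes $O(D)$ rounds. By (12), the initialization takes $O(D\log(1/\varepsilon))$ rounds. The total is $O(D\sqrt\kappa\log(1/\varepsilon))$.

**Bounding the sampling error.** First consider the iterates obtained with zero leakage. Telescoping gives
$$r_t=-c+\sum_{u=1}^t\hat A_{u,t-u}\Delta_u.$$
This is the setting of Lemma 2, with jobs $a=(u,\ell)$, $U_a=\{u\}$ and $I_a=\{u+\ell\}$. Condition (3) holds because
$$\sum_{\ell\ge0}\frac{3^\ell}{4000\cdot8^\ell}=\frac1{2500}.$$

Let $V^2=\operatorname{avg}_i\|b_i\|^2/\alpha^2$. We have $\mathbb E\,\kappa^2\|c\|^2\le V^2$ and $\mathbb E\|H^{-1}(\hat b-b)\|^2\le\varepsilon^2V^2/9$. Apply Lemma 2 conditionally on $\hat b$. Since $A^{-1}c=H^{-1}\hat b$ and $11\rho^T\le\varepsilon^2/9$,
$$\big(\mathbb E\|q_T-q^*\|^2\big)^{1/2}\le2\varepsilon V/3.\tag{15}$$

**Bounding the leakage.** Over the fixed horizon, there are finitely many graph sequences and samples. The numbers $|s_{i,\ell}|$ are therefore bounded in terms of $n$ and $D$. Once the scales of the earlier merges are fixed, every $y_{i,\ell}$ has norm at most a known multiple of $V$, uniformly over instances, because $\|A_i\|\le1$. Choosing the scales $\omega$ successively thus makes each leakage at most $\iota V$, for any prescribed $\iota>0$. These choices do not depend on the data.

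Each delivered sum is then perturbed by at most $25T\iota V$. For fixed samples, $q_T$ is linear in $c$ and these perturbations, with operator norms bounded in terms of $T$ alone. Choose $\iota$ so that the resulting change in $q_T$ is at most $\varepsilon V/3$.

Together with (15), this gives $\mathbb E\|q_T-q^*\|^2\le\varepsilon^2V^2$. Since $\|J_i\|\le\beta$, (1) follows.

### D.3 Proofs of (b) and (c)

For (b), keep the same initialization and the same $T$. If $2^\nu$ is the largest power of two dividing $t$, compute
$$r_t=r_{t-2^\nu}+\hat A_t(q_t-q_{t-2^\nu})$$
by one exact average over a fresh sample of size $N'_\nu=\lceil4800\cdot16^\nu\rho^{-2^{\nu+1}}\rceil$.

Unrolling the binary expansion of the time index puts this in the setting of Lemma 2. Job $t$ has
$$U_t=\{t-2^\nu+1,\dots,t\},\qquad I_t=\{t,\dots,t+2^\nu-1\}.$$
For each $\nu$, a given $u$ belongs to at most one such set $U_t$. The left side of (3) is therefore at most
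$$\sum_{\nu\ge0}\frac{8^\nu\rho^{-2^{\nu+1}}}{N'_\nu}\le\frac1{2400}.$$
Accuracy follows as in (15).

At most $T/2^\nu$ iterations use a given $\nu$. By (12), their total cost is
$$O\Big(DT\sum_{\nu\ge0}\Big[\frac{1+\nu}{2^\nu}+\min\Big\{\frac{\log n}{2^\nu},\frac2{\sqrt\kappa}\Big\}\Big]\Big)=O\Big(DT\Big(1+\frac{\log\log n}{\sqrt\kappa}\Big)\Big),$$
where we split the sum of the minima at $2^\nu=\sqrt\kappa\log n$. This proves (b).

For (c), compute $b$ and every $Aq_t$ by exact averages over all clients. Lemma 2 with no jobs gives the accuracy, and (12) gives $O(DT\log n)$ rounds. ∎
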